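# Second-order Kuhn–Tucker conditions and recurrence in multiobjective programming on networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multiobjective programs with inequality constraints whose objectives, finite or countable in number, sit at the vertices of a graph of bounded degree. The data are locally coupled and uniformly $C^2$, but need not be convex. Neighbourhoods are taken in the supremum norm. Under a uniform constraint qualification allowing transfers between adjacent objectives, a locally efficient point has positive Kuhn–Tucker multipliers, and the random walk defined by them must be recurrent. Under a uniform second-order condition, recurrence is also sufficient, and proper efficiency is equivalent to positive recurrence. The return time of the walk then determines the trade-offs, up to constants independent of the number of objectives. For periodic points of periodic problems on $\mathbb Z^d$ without active constraints, we treat a weaker qualification of Cottle type. Under the same second-order condition, local efficiency holds exactly when $d+\rho\le4$, where $\rho$ is the rank of an explicit linear map.

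**Keywords:** Multiobjective programming, proper efficiency, second-order conditions, constraint qualification, recurrence

## 1. Introduction

This paper asks what must be added to positive multipliers and a second-order condition in order to decide efficiency. Building on Kawasaki (1988) and Maeda (1994), Aghezzaf (1999) obtained second-order necessary conditions in which every objective has a positive weight. For finitely many objectives, the strict form of these conditions is sufficient. It says nothing, however, that is uniform in the number of objectives. For infinitely many objectives it can fail to be sufficient even for convex data, because a loss can be passed from one objective to the next indefinitely.

This phenomenon goes back to Samuelson (1958). When the objectives are ordered in time, it is governed by the series criterion of Cass (1972) and Balasko and Shell (1980); see Dognini (2026) for a recent treatment. Chattopadhyay and Gottardi (1999) gave a criterion on event trees. These are the closest results known to us. They concern economic models with convex preferences or technologies, and they use the order structure of time.

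We consider nonconvex programs on arbitrary graphs of bounded degree. The multipliers define a reversible random walk on the set of objectives. Under uniform bounds on the data, a transfer qualification and a uniform second-order condition, we prove the following correspondence.

| Locally, the point is | The walk is |
|---|---|
| properly efficient | positive recurrent |
| efficient, but not properly | null recurrent |
| not even weakly efficient | transient |

More precisely, if all other objectives may worsen by $\varepsilon$, the largest possible gain in one objective is comparable to $\mathbb E\min(1,\varepsilon\tau)$, where $\tau$ is the return time to that objective. The estimate also holds for finite problems, uniformly in their size. On the half-line, recurrence is the Cass series condition. We do not cover the nonuniform versions of that criterion.

Several of our tools are adapted from differential equations. Lemma 3.2 is a duality argument in the manner of Baras and Pierre (1985). Theorem 4.1 parallels the link between Riccati equations and quadratic form inequalities in Hansson, Maz'ya and Verbitsky (1999). Lemma 4.1 is modelled on the localization formula for Schrödinger operators (Cycon et al., 1987). Section 5 uses correctors (Bensoussan, Lions and Papanicolaou, 1978) and the test function method (Mitidieri and Pohozaev, 2001).

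Section 2 states the problem. Section 3 derives the necessary conditions, and Section 4 proves sufficiency and the trade-off estimate. Section 5 treats periodic problems under the weaker qualification, where recurrence is no longer the right criterion.

## 2. Preliminaries

Vector inequalities $\leqq$ and $<$ are componentwise. Fix an integer $K\ge2$. Let $I$ be the vertex set of a connected graph, finite or countable, with at least two vertices and with degrees at most $K$. We write $i\sim k$ for adjacent vertices and $B_i$ for the ball of radius $K$ about $i$.

Each vertex $i$ carries a block of variables $x_i\in\mathbb R^{n_i}$, one objective $f_i$, and at most $K$ constraint functions $g_j$. These functions depend only on the blocks in $B_i$. The problem is
$$(P)\qquad \min\ f(x)=(f_i(x))_{i\in I},\qquad x\in A=\{x\mid g(x)\leqq0\}.$$
Fix $\bar x\in A$ and normalize $f(\bar x)=0$. Put
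$$\|y\|_\infty=\sup_i|y_i|,\qquad [y]_i^2=\sum_{k\in B_i}|y_k|^2,\qquad A_\delta=\{x\in A\mid\|x-\bar x\|_\infty\le\delta\}.$$

Let $E$ index the active constraints, and write $h=(f,g_E)$, with components $h_\alpha$, $\alpha\in I\cup E$. The vertex carrying $h_\alpha$ is $i(\alpha)$. In expressions such as $B_\alpha$, $[y]_\alpha$, $\psi_\alpha$ and $\operatorname{dist}(o,\alpha)$, the index $\alpha$ stands for $i(\alpha)$. Derivatives are taken at $\bar x$, and $\nabla_k$ is the gradient in the block $x_k$.

We assume the following throughout.

**(B)** On $\|x-\bar x\|_\infty\le1$, all $f_i$ and $g_j$ are $C^2$, with gradients and Hessians of norm at most $K$. The Hessians have a common modulus of continuity. Inactive constraints satisfy $g_j(\bar x)\le-1/K$.

Every finite $C^2$ problem with at least two objectives fits this setting for large $K$. By (B), there is $\delta_1=\delta_1(K)\in(0,1]$ such that, for $\|y\|_\infty\le\delta_1$, the point $\bar x+y$ satisfies the inactive constraints and
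$$|h_\alpha(\bar x+y)-\nabla h_\alpha y|\le\tfrac K2[y]_\alpha^2.\tag{1}$$

For $o\in I$ and $\varepsilon\ge0$, define the trade-off function
$$G_o(\varepsilon,\delta)=\sup\{-f_o(x)\mid x\in A_\delta,\ f_k(x)\le\varepsilon\text{ for all }k\ne o\}.$$
For $\varepsilon=0$, the supremum is over the local part of the set $Q^o$ of Maeda and Aghezzaf.

**DEFINITION 2.1** *The point $\bar x$ is*

- *locally weakly efficient if, for some $\delta>0$, no $x\in A_\delta$ has $f(x)<0$;*
- *locally efficient if, for some $\delta>0$, $G_o(0,\delta)=0$ for all $o$;*
- *locally properly efficient if, for some $\delta>0$ and some constants $M_o$, $G_o(\varepsilon,\delta)\le M_o\varepsilon$ for all $o$ and all $\varepsilon\ge0$.*

The last notion is that of Geoffrion (1968), with the bound allowed to depend on the objective, as in Engau (2015).

**DEFINITION 2.2** *A multiplier is a family $\omega=(\lambda,\mu)$ indexed by $I\cup E$, with $\lambda>0$, $\mu\geqq0$ and*
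$$\sum_\alpha\omega_\alpha\nabla_kh_\alpha=0\qquad\text{for all }k\in I.\tag{2}$$

Each sum in (2) is finite, and $\omega$ need not be summable. For finitely supported $y$, put $\nabla^2L(y,y)=\sum_\alpha\omega_\alpha\nabla^2h_\alpha(y,y)$. A direction $y$ is *critical* if $\nabla fy=0$ and $\nabla g_Ey\leqq0$. We then set $E(y)=\{j\in E\mid\nabla g_jy=0\}$.

**DEFINITION 2.3** *The multiplier walk is the Markov chain on $I$ that moves from $i$ to each $k\sim i$ with probability $K^{-1}\min(1,\lambda_k/\lambda_i)$, and otherwise stays at $i$.*

This chain is irreducible and reversible with respect to $\lambda$. It is positive recurrent exactly when $\sum_i\lambda_i<\infty$. Its Dirichlet form is
$$\mathcal E(\psi)=\frac1K\sum_{\{i,k\}:\,i\sim k}\min(\lambda_i,\lambda_k)(\psi_i-\psi_k)^2.$$
Let $\tau\ge1$ be the first return time of the walk started at $o$. The Dirichlet principle (Lyons and Peres, 2016, Chapter 2) gives, for $\varepsilon\ge0$,
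$$\kappa_o(\varepsilon):=\frac1{\lambda_o}\inf\Big\{\mathcal E(\psi)+\varepsilon\sum_{k\ne o}\lambda_k\psi_k^2\Big\}=\mathbb E_o\big[1-(1+\varepsilon)^{1-\tau}\big].\tag{3}$$
The infimum is over finitely supported $\psi$ with $\psi_o=1$. Indeed, join each $k\ne o$ to a ground vertex by the conductance $\varepsilon\lambda_k$. Both sides of (3) are then the probability of reaching the ground or escaping to infinity before returning to $o$.

On $\{\tau=\infty\}$, we read both $1-(1+\varepsilon)^{1-\tau}$ and $\min(1,\varepsilon\tau)$ as $1$, even for $\varepsilon=0$. Thus the walk is recurrent exactly when $\kappa_o(0)=0$, for one and hence for all $o$.

The letters $c,C$ denote positive constants that may change from line to line. In Section 3 they depend only on $K$.

## 3. Second-order necessary conditions

**DEFINITION 3.1** *The transfer constraint qualification (TCQ) holds if there are directions $v^{ik}$, for all ordered pairs $i\sim k$, and $v^j$, for all $j\in E$, with the following properties:*

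(a) *$\nabla f_iv^{ik}=-1$, and $\nabla h_\alpha v^{ik}=0$ for $\alpha\notin\{i,k\}$;*

(b) *$\nabla g_jv^j\le-1$, and $\nabla g_Ev^j\leqq0$;*

(c) *$v^{ik}$ is supported in $B_i$, $v^j$ is supported in $B_{i(j)}$, and all have supremum norm at most $K$.*

Condition (a) lets an objective gain at the expense of a single neighbour. Condition (b) is a local Mangasarian–Fromovitz condition. Applying (2) to these directions, we find that every multiplier satisfies
$$\lambda_i=\lambda_k\nabla f_kv^{ik}\qquad(i\sim k),\tag{4}$$
$$\lambda_i\le C\lambda_k\quad(i\sim k),\qquad\mu_j\le C\lambda_{i(j)}\quad(j\in E).\tag{5}$$
By (4), $\lambda$ is unique up to a factor, so the multiplier walk is unique.

The first lemma shows that (TCQ) implies a quantitative form of the Cottle-type qualification in Aghezzaf (1999).

**LEMMA 3.1** *Assume (TCQ). There is $\beta=\beta(K)\in(0,1/(2K)]$ such that, for every $o\in I$, some direction $u$ satisfies*
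$$\nabla h_\alpha u\le-\beta^{\operatorname{dist}(o,\alpha)}\quad(\alpha\ne o),\qquad|u_k|\le C\beta^{\operatorname{dist}(o,k)}\quad(k\in I).$$

**Proof.** Write $|\alpha|=\operatorname{dist}(o,\alpha)$. For each $i\ne o$, choose a neighbour $i'$ with $|i'|=|i|-1$. Define the locally finite sums
$$u'=\sum_{i\ne o}\beta^{|i|}v^{ii'},\qquad u''=\sum_{j\in E}\beta^{|j|}v^j.$$
Then $\nabla g_Eu'=0$. For $i\ne o$ we have $\nabla f_iu'\le-(1-C\beta)\beta^{|i|}$, and we fix $\beta$ so that this is at most $-\beta^{|i|}/2$. Also $\nabla g_ju''\le-\beta^{|j|}$ and $|\nabla f_iu''|\le C_1\beta^{|i|}$. Take $u=u''+2(C_1+1)u'$. ■

We first recover the familiar conditions, in primal and dual form.

**THEOREM 3.1** *Let $\bar x$ be locally weakly efficient, and assume (TCQ).*

(a) *There is no finitely supported pair $(y,z)$ such that*
$$(\nabla h_\alpha y,\ \nabla h_\alpha z+\nabla^2h_\alpha(y,y))\leqq_{lex}(0,0)\qquad\text{for all }\alpha\in I\cup E,$$
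*with strict lexicographic inequality for some $o\in I$.*

(b) *For each finitely supported critical direction $y$, there is a multiplier with $\mu_j=0$ for $j\notin E(y)$ and $\nabla^2L(y,y)\ge0$. In particular, a multiplier exists.*

**Proof.** (a) Given such a pair, take $u$ from Lemma 3.1. For small $s>0$, replacing $z$ by $z+su$ makes all the inequalities strict. Put $x(t)=\bar x+ty+\frac12t^2(z+su)$.

Only finitely many $h_\alpha$ involve the supports of $y$ and $z$. By Taylor's formula, these are negative at $x(t)$ for small $t>0$. For every other $\alpha$, (1) gives
$$h_\alpha(x(t))\le-\tfrac12st^2\beta^{|\alpha|}+Cs^2t^4\beta^{2|\alpha|},$$
which is negative for small $t$, uniformly in $\alpha$. This contradicts local weak efficiency.

(b) In the space of finitely supported vectors indexed by $I\cup E(y)$, consider the convex cone
$$\mathcal C=\{b\mid\text{some finitely supported }z\text{ has }\nabla h_\alpha z\le b_\alpha\text{ for all }\alpha\in I\cup E(y)\}.$$
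It contains every unit vector $e_\alpha$. By (TCQ), it contains $Ce_k-e_i$ for $i\sim k$. It also contains $-e_j$ plus a finite nonnegative combination of the $e_i$, $i\in I$. Chaining along paths, we see that for every $o\in I$ and every $\alpha$, $Ne_o-e_\alpha\in\mathcal C$ for some $N$. Hence each $e_o$ lies in the algebraic interior of $\mathcal C$.

Let $q=(\nabla^2h_\alpha(y,y))_\alpha$. By (a), $-q-se_o\notin\mathcal C$ for all $s>0$, so $-q$ is not in the algebraic interior. The Hahn–Banach theorem gives a nonzero linear functional $\omega$, nonnegative on $\mathcal C$, with $\omega(q)\ge0$. It is positive at each interior point $e_o$. It vanishes on the subspace of vectors $(\nabla h_\alpha z)_\alpha$, which is (2). Extend $\omega$ by zero to $E\setminus E(y)$. ■

Theorem 3.1 only tests finitely supported directions. To account for all directions, we use finitely supported weights instead. For a finitely supported $\nu\geqq0$ on $I\cup E$, put
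$$r_k=\sum_\alpha\nu_\alpha\nabla_kh_\alpha,\qquad m_k=\sum_{\alpha:\,k\in B_\alpha}\nu_\alpha,\qquad D(\nu)=\sum_k\frac{|r_k|^2}{m_k}.$$
Here $|r_k|\le Km_k$, and we read $0/0$ as $0$. Thus $D$ measures the residual of (2), and it is homogeneous of degree one.

**LEMMA 3.2** *Let $0<\delta\le\delta_1$, $\theta=\delta/(2K)$ and $w\in\mathbb R^I$. If $\sum_{i\in I}\nu_iw_i\le\theta D(\nu)$ for all finitely supported $\nu\geqq0$, then $f(x)\leqq-w$ for some $x\in A_\delta$.*

**Proof.** Set $w_j=0$ for $j\in E$, and define
$$q_\alpha(y)=\nabla h_\alpha y+\frac{[y]_\alpha^2}{4\theta}+w_\alpha$$
on $Y=\{y\mid\|y\|_\infty\le\delta\}$. In the product topology, $Y$ is compact and each $q_\alpha$ is continuous and convex. Given $\nu$, the point $y_k=-2\theta r_k/m_k$ lies in $Y$ and satisfies
$$\sum_\alpha\nu_\alpha q_\alpha(y)=-\theta D(\nu)+\sum_i\nu_iw_i\le0.$$

If finitely many of the inequalities $q_\alpha\le0$ had no common solution in $Y$, strict separation would give $\nu\geqq0$ with $\sum\nu_\alpha q_\alpha>0$ on $Y$. We have just excluded this. By compactness, some $y\in Y$ satisfies all the inequalities. Since $1/(4\theta)\ge K/2$, (1) shows that $x=\bar x+y$ has the required properties. ■

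This gives a necessary condition without any constraint qualification. Define
$$\operatorname{cap}(o)=\inf\{D(\nu)\mid\nu\geqq0\text{ finitely supported},\ \nu_o=1\}.$$

**THEOREM 3.2** *If $\bar x$ is locally efficient, then $\operatorname{cap}(o)=0$ for every $o\in I$. If $\bar x$ is locally weakly efficient, then $\operatorname{cap}(o)=0$ for some $o\in I$.*

**Proof.** Choose $a_o>0$ with $\sum_oa_o\le1$. By homogeneity, $\nu_o\operatorname{cap}(o)\le D(\nu)$ for all $\nu$. Hence Lemma 3.2 applies to $w_o=\theta a_o\operatorname{cap}(o)$, for every small $\delta$. Both assertions follow. ■

The next lemma connects $D$ with the multiplier walk.

**LEMMA 3.3** *Assume (TCQ), and let $(\lambda,\mu)$ be a multiplier. For finitely supported $\nu\geqq0$, put $\psi_i=(\nu_i/\lambda_i)^{1/2}$, $i\in I$. Then $\mathcal E(\psi)\le CD(\nu)$.*

**Proof.** For $o\in I$, put
$$a_o=\sum_\alpha\beta^{\operatorname{dist}(o,\alpha)}\nu_\alpha,\qquad D_o=\sum_k\beta^{\operatorname{dist}(o,k)}\frac{|r_k|^2}{m_k}.$$
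We have $\sum_k\beta^{\operatorname{dist}(o,k)}m_k\le Ca_o$. So, whenever $|y_k|\le C\beta^{\operatorname{dist}(o,k)}$ for all $k$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_\alpha\nu_\alpha\nabla h_\alpha y\Big|=\Big|\sum_kr_k\cdot y_k\Big|\le C(a_oD_o)^{1/2}.\tag{6}$$

Take $y=u$ from Lemma 3.1. Since $\sum\nu_\alpha\nabla h_\alpha u\le C\nu_o-a_o$, we obtain $a_o\le C\nu_o+C(a_oD_o)^{1/2}$. Hence $a_o\le C(\nu_o+D_o)$.

Next take $y=v^{ok}$, where $k\sim o$. By (4) and (6),
$$\lambda_o|\psi_k^2-\psi_o^2|\le C\big(D_o(\nu_o+D_o)\big)^{1/2}.$$
If $\nu_o\le D_o$, use $(\psi_k-\psi_o)^2\le|\psi_k^2-\psi_o^2|$. Otherwise, use $\psi_o|\psi_k-\psi_o|\le|\psi_k^2-\psi_o^2|$ and $\nu_o=\lambda_o\psi_o^2$. In both cases,
$$\lambda_o(\psi_k-\psi_o)^2\le CD_o.$$
Finally, $\beta\le1/(2K)$ implies $\sum_oD_o\le2D(\nu)$. Summing over the edges proves the lemma. ■

**THEOREM 3.3** *If $\bar x$ is locally weakly efficient and (TCQ) holds, then the multiplier walk is recurrent.*

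**Proof.** A multiplier exists by Theorem 3.1, and $\operatorname{cap}(o)=0$ for some $o$ by Theorem 3.2. If $\nu_o=1$, then $\lambda_o\psi_o^2=1$ in Lemma 3.3. Hence $\kappa_o(0)\le\mathcal E(\psi)\le CD(\nu)$. Taking the infimum gives $\kappa_o(0)=0$. ■

## 4. Sufficient conditions and trade-offs

We use the following uniform second-order condition on a multiplier.

**(S)** There is $M\ge1$ such that, for all finitely supported $y$,
$$\nabla^2L(y,y)+M\sum_\alpha\omega_\alpha(\nabla h_\alpha y)^2+M\sum_{j\in E}\lambda_{i(j)}(\nabla g_jy)_+^2\ \ge\ \frac1M\sum_i\lambda_i|y_i|^2.$$

By (2), the two penalty sums vanish together exactly when $y$ is critical. For a finite problem, compactness of the unit sphere therefore shows that (S) is the usual condition: $\nabla^2L(y,y)>0$ for all critical $y\ne0$.

In this section, constants may also depend on $M$, on the constant in (5), and on the modulus of continuity in (B).

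**LEMMA 4.1** *Let a multiplier satisfy (5) and (S). There is a constant $\delta_0\in(0,\delta_1]$ with the following property. Let $x=\bar x+\xi\in A_{\delta_0}$ and $w=-f(x)$. Let $\psi\geqq0$ satisfy $\sum\lambda_i\psi_i^2<\infty$, and put*
$$s_i=\max_{k\in B_i}|\psi_k-\psi_i|,\qquad X=\sum_i\lambda_i\psi_i^2|\xi_i|^2,\qquad\Theta=\sum_i\lambda_is_i^2[\xi]_i^2.$$
*Then $|w_i|\le1/(2M)$ for all $i$, and*
$$\sum_i\lambda_i\psi_i^2(w_i-Mw_i^2)+\frac X{4M}\le-\sum_\alpha\omega_\alpha\psi_\alpha^2\nabla h_\alpha\xi+C\Theta.\tag{7}$$

**Proof.** Take $\delta_0$ so small that $|h_\alpha(x)|\le1/(2M)$ for all $\alpha$. By (5), all the sums below converge absolutely, and (S) extends by continuity to every $y$ with $\sum\lambda_i|y_i|^2<\infty$.

Put $y_k=\psi_k\xi_k$. Then $[\psi_i\xi-y]_i\le s_i[\xi]_i$, and (5) gives
$$\sum_i\lambda_i[y]_i^2\le CX,\qquad\sum_i\lambda_i\psi_i^2[\xi]_i^2\le C(X+\Theta).$$
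Expand $h_\alpha$ to second order, and replace $\psi_\alpha\xi$ by $y$ in its Hessian. This yields
$$\sum_\alpha\omega_\alpha\psi_\alpha^2\big(h_\alpha(x)-\nabla h_\alpha\xi\big)\ge\tfrac12\nabla^2L(y,y)-C\big(\sqrt{X\Theta}+\Theta\big)-\epsilon_0(X+\Theta),\tag{8}$$
where $\epsilon_0\to0$ as $\delta_0\to0$, by (B).

Next put $b_\alpha=\nabla h_\alpha y-\psi_\alpha h_\alpha(x)$. By (1), $|b_\alpha|\le C(s_\alpha+\delta_0\psi_\alpha)[\xi]_\alpha$. Therefore
$$\sum_\alpha\lambda_{i(\alpha)}b_\alpha^2\le C(\Theta+\delta_0^2X).$$
We have $(\nabla h_\alpha y)^2\le2\psi_\alpha^2h_\alpha(x)^2+2b_\alpha^2$, and feasibility gives $(\nabla g_jy)_+\le|b_j|$. Hence (S) implies
$$\tfrac12\nabla^2L(y,y)\ge\frac X{2M}-M\sum_\alpha\omega_\alpha\psi_\alpha^2h_\alpha(x)^2-C(\Theta+\delta_0^2X).\tag{9}$$

Combine (8) and (9), apply Young's inequality to $\sqrt{X\Theta}$, and take $\delta_0$ small. We obtain
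$$\sum_\alpha\omega_\alpha\psi_\alpha^2\big(h_\alpha(x)+Mh_\alpha(x)^2\big)\ge\sum_\alpha\omega_\alpha\psi_\alpha^2\nabla h_\alpha\xi+\frac X{4M}-C\Theta.$$
The constraint terms on the left are nonpositive. Dropping them gives (7). ■

We can now bound the attainable objective vectors from both sides.

**THEOREM 4.1** *Assume (TCQ), and let a multiplier satisfy (S). There are $\delta_0,c,C>0$, depending only on $K$, $M$ and the modulus in (B), such that the following hold for $0<\delta\le\delta_0$.*

(a) *If $w\in\mathbb R^I$ satisfies*
$$\sum_i\lambda_iw_i\psi_i^2\le c\,\delta\,\mathcal E(\psi)$$
*for all finitely supported $\psi$, then $f(x)\leqq-w$ for some $x\in A_\delta$.*

(b) *If $x\in A_\delta$ and $w=-f(x)$, then, for all finitely supported $\psi$,*
$$\sum_i\lambda_i\big(w_i-Mw_i^2+c|x_i-\bar x_i|^2\big)\psi_i^2\le C\,\mathcal E(\psi).$$

**Proof.** Part (a) follows from Lemmas 3.2 and 3.3.

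For (b), we may assume $\psi\geqq0$, since $\mathcal E(|\psi|)\le\mathcal E(\psi)$. Each $s_i$ is bounded by a sum of at most $K$ increments of $\psi$ along edges in $B_i$. So (5) gives $\sum\lambda_is_i^2\le C\mathcal E(\psi)$, and hence $\Theta\le C\mathcal E(\psi)$. By (2),
$$\sum_\alpha\omega_\alpha\psi_\alpha^2\nabla h_\alpha\xi=\sum_k\sum_{\alpha:\,k\in B_\alpha}\omega_\alpha(\psi_\alpha^2-\psi_k^2)\nabla_kh_\alpha\,\xi_k.$$
In this sum, $|\psi_\alpha^2-\psi_k^2|\le2\psi_ks_k+s_k^2$. Its absolute value is therefore at most
$$C\sqrt{X\mathcal E(\psi)}+C\mathcal E(\psi)\le\frac X{8M}+C\mathcal E(\psi).$$
Insert this in (7). ■

The term $Mw_i^2$ allows for nonconvexity of the efficient frontier. It disappears if gains are measured by $f_i+Mf_i^2$, which is locally an increasing function of $f_i$.

The following is the main result.

**THEOREM 4.2** *Under the assumptions of Theorem 4.1, and with constants depending on the same quantities,*
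$$c\,\delta\ \mathbb E_o\min(1,\varepsilon\tau)\ \le\ G_o(\varepsilon,\delta)\ \le\ C\ \mathbb E_o\min(1,\varepsilon\tau)\tag{10}$$
*for all $o\in I$, $\varepsilon\ge0$ and $0<\delta\le\delta_0$. Moreover:*

(a) *Local weak efficiency of $\bar x$, local efficiency of $\bar x$, and recurrence of the multiplier walk are equivalent.*

(b) *The point $\bar x$ is locally properly efficient if and only if the walk is positive recurrent, that is, $\sum_i\lambda_i<\infty$.*

(c) *Some $x\in A_\delta$ has $\sup_if_i(x)<0$ if and only if $\inf\mathcal E(\psi)/\sum_i\lambda_i\psi_i^2>0$, the infimum being over finitely supported $\psi\ne0$.*

**Proof.** Since $|f_k|\le1$ on $A_{\delta_0}$, no term of (10) changes for $\varepsilon\ge1$. So let $\varepsilon\le1$. For integers $n\ge0$,
$$\tfrac12\min(1,\varepsilon n)\le1-(1+\varepsilon)^{-n}\le\min(1,\varepsilon n).$$
By (5), $\mathbb P_o(\tau\ge2)\ge c$, so replacing $\tau-1$ by $\tau$ changes the expectation by at most a constant factor. Thus (3) shows that $\kappa_o(\varepsilon)$ is comparable to $\mathbb E_o\min(1,\varepsilon\tau)$.

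For the lower bound, take the constant $c\le1$ of Theorem 4.1(a). Put $w_o=c\delta\kappa_o(\varepsilon)$ and $w_k=-c\delta\varepsilon$ for $k\ne o$. By (3), this vector satisfies the hypothesis of that statement. Hence $G_o(\varepsilon,\delta)\ge c\delta\kappa_o(\varepsilon)$.

For the upper bound, let $x\in A_\delta$ and $w=-f(x)$, with $w_o\ge0$ and $w_k\ge-\varepsilon$ for $k\ne o$. Since $|w_i|\le1/(2M)$, we have $w_o-Mw_o^2\ge w_o/2$ and $w_k-Mw_k^2\ge-2\varepsilon$. For $\psi_o=1$, Theorem 4.1(b) gives
$$\tfrac12\lambda_ow_o\le C\mathcal E(\psi)+2\varepsilon\sum_{k\ne o}\lambda_k\psi_k^2.$$
Thus $w_o\le C\kappa_o(\varepsilon)$, which proves (10).

With $\varepsilon=0$, (10) shows that recurrence implies local efficiency. Local efficiency implies local weak efficiency, and Theorem 3.3 completes (a).

As $\varepsilon\downarrow0$, the quotient $\varepsilon^{-1}\mathbb E_o\min(1,\varepsilon\tau)$ increases to $\mathbb E_o\tau$. Together with (10), this proves (b).

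For (c), apply Theorem 4.1(a) to a small positive constant vector $w$. For the converse, apply Theorem 4.1(b), using $w_i-Mw_i^2\ge w_i/2$. ■

**EXAMPLE 4.1** Let $I=\{0,1,2,\dots\}$, and let $\lambda_i>0$ have consecutive ratios bounded above and below. Consider, without constraints,
$$f_0(x)=-x_0+x_0^2,\qquad f_i(x)=\frac{\lambda_{i-1}}{\lambda_i}x_{i-1}-x_i+x_i^2\quad(i\ge1).$$
At $\bar x=0$, multiples of the coordinate directions give (TCQ). The sequence $\lambda$ is a multiplier, and $\nabla^2L(y,y)=2\sum\lambda_iy_i^2$. Hence $0$ is locally efficient exactly when $\sum1/\lambda_i=\infty$, which is the Cass condition. It is locally properly efficient exactly when $\sum\lambda_i<\infty$.

**EXAMPLE 4.2** Let the graph be $\mathbb Z^d$. Suppose that the assumptions of Theorem 4.1 hold, with $\lambda$ bounded between two positive constants. Then (3) is comparable to the same quantity for simple random walk. For that walk, $\mathbb P(\tau>n)$ has order $n^{-1/2}$, $1/\log n$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. So, for fixed $\delta\le\delta_0$ and $\varepsilon\downarrow0$,
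$$G_o(\varepsilon,\delta)\asymp\begin{cases}\sqrt\varepsilon,&d=1,\\ 1/\log(1/\varepsilon),&d=2,\\ 1,&d\ge3.\end{cases}$$
For $d\ge3$, such a point is never locally weakly efficient, however convex the data are.

## 5. Periodic problems under a Cottle-type qualification

We now weaken (TCQ). An objective need only be able to benefit all its neighbours together.

**DEFINITION 5.1** *Suppose $E=\emptyset$. The local Cottle qualification (LCCQ) holds if, for each $o\in I$, some finitely supported direction $v^o$ satisfies $\nabla f_kv^o\le0$ for all $k\ne o$, with strict inequality for $k\sim o$.*

This follows from (TCQ) by taking $v^o=\sum_{k\sim o}v^{ko}$.

In this section $E=\emptyset$ and $I=\mathbb Z^d\times\{1,\dots,l\}$, with $d\ge1$. The graph, the blocks, the objectives and $\bar x$ are invariant under translations by $\mathbb Z^d$. Constants may depend on the problem.

Group the variables of the cell $p\in\mathbb Z^d$ into $x_p\in\mathbb R^n$, and its objectives into $f_p\in\mathbb R^l$. Then
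$$\nabla f_p\,y=\sum_qT_qy_{p+q},$$
with finitely many nonzero matrices $T_q$. Put $T(\zeta)=\sum_qe^{q\cdot\zeta}T_q$ and $T=T(0)$. A periodic multiplier is a positive row vector $\lambda$ with $\lambda T=0$. We normalize it by $\lambda\mathbf1=1$, where $\mathbf 1=(1,\dots,1)^T$.

**DEFINITION 5.2** *The flux of a periodic critical direction $y\in\ker T$ is*
$$\Phi(y)=\sum_q(\lambda T_qy)\,q\in\mathbb R^d.$$
*We put $F=\Phi(\ker T)$ and call $\rho=\dim F$ the flux rank.*

Call a real analytic germ $a(\zeta)$ at $0\in\mathbb R^d$ *admissible* if $T(\zeta)Y(\zeta)=a(\zeta)\mathbf1$ for some analytic germ $Y$ with values in $\mathbb R^n$. The admissible germs form an ideal.

**LEMMA 5.1** *Assume (LCCQ), and let $\lambda\geqq0$ satisfy $\lambda T=0$ and $\lambda\mathbf1=1$.*

(a) *We have $\lambda>0$, and $\lambda$ spans the left kernel of $T$.*

(b) *There is an analytic row vector $\Lambda(\zeta)$, with $\Lambda(0)=\lambda$, such that the linear part of $\Lambda(\zeta)T(\zeta)$ depends only on the orthogonal projection of $\zeta$ onto $F$.*

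(c) *Admissible germs vanish at $0$, and their gradients at $0$ form exactly the space $F$.*

(d) *Some admissible germ has a positive definite Hessian at $0$.*

**Proof.** (a) Extend $\lambda$ periodically. Applying (2) to $v^o$ gives
$$\lambda_o\nabla f_ov^o=-\sum_{k\ne o}\lambda_k\nabla f_kv^o.\tag{11}$$
If $\lambda_o=0$, then $\lambda$ vanishes at all neighbours of $o$, and hence everywhere. Thus every nonzero nonnegative vector in the left kernel is positive. A left kernel of dimension at least two would contain a nonzero nonnegative vector with a zero entry. This proves (a).

(b), (c) Let $Z$ be a complement of $\ker T$. By (a), the map $(z,s)\mapsto T(\zeta)z+s\mathbf1$ from $Z\times\mathbb R$ to $\mathbb R^l$ is invertible for small $\zeta$. Let $\Lambda(\zeta)$ be the last component of its inverse. Then $\Lambda(0)=\lambda$, and the admissible germs are exactly the germs $\Lambda(\zeta)T(\zeta)Y(\zeta)$ with $Y$ analytic.

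For $y\in Z$, the germ $\Lambda(\zeta)T(\zeta)y$ is zero. For $y\in\ker T$, it equals $\Phi(y)\cdot\zeta+O(|\zeta|^2)$. Both assertions follow.

(d) By (11), we may normalize $\nabla f_ov^o=1$. Let $V(\zeta)$ have the columns $\sum_pe^{-p\cdot\zeta}v_p^{(0,i)}$, $1\le i\le l$. Then
$$T(\zeta)V(\zeta)=\mathrm{Id}-\Pi(\zeta),\qquad\Pi_{ki}(\zeta)=\sum_p\pi_{ki}(p)e^{-p\cdot\zeta}.$$
Here $\pi_{ki}(p)\ge0$, with strict inequality when $(p,k)\sim(0,i)$. Thus $\Pi(\zeta)$ is irreducible. Its Perron root $\sigma(\zeta)$ and its positive left and right eigenvectors $\ell(\zeta)$ and $e(\zeta)$ can be taken analytic, with $\sigma(0)=1$ and $\ell(0)=\lambda$.

We have $\Lambda TVe=(1-\sigma)\Lambda e$ and $\Lambda(0)e(0)>0$. So $1-\sigma$ is admissible, and therefore so is $\log\sigma$.

Fix $\zeta$, and define
$$\chi_{ikp}(s)=\log\frac{\ell_k(s\zeta)}{\lambda_k}-\log\frac{\ell_i(s\zeta)}{\lambda_i}-s\,p\cdot\zeta-\log\sigma(s\zeta).$$
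With $P_{ikp}=\lambda_k\pi_{ki}(p)/\lambda_i$, the left eigenvector equation reads
$$\sum_{k,p}P_{ikp}\,e^{\chi_{ikp}(s)}=1.$$
Differentiate twice at $s=0$, and average over $i$ with the stationary distribution $(\gamma_i)$ of the stochastic matrix $(\sum_pP_{ikp})_{i,k}$. The second derivatives of $\log\ell$ cancel, leaving
$$\nabla^2\log\sigma(0)(\zeta,\zeta)=\sum_{i,k,p}\gamma_iP_{ikp}\,\chi_{ikp}'(0)^2.$$

If this is zero, then $\chi'(0)=0$ on every directed edge of the graph. Adding the equations for an edge and its reverse gives $\nabla\sigma(0)\cdot\zeta=0$. Summing along a path from $(0,i)$ to $(p,i)$ then gives $p\cdot\zeta=0$ for every $p$. Hence $\zeta=0$. ■

**THEOREM 5.1** *In the periodic setting above, with no active constraints, assume (LCCQ).*

(a) *If $\bar x$ is locally weakly efficient, then a periodic multiplier exists and $d+\rho\le4$.*

(b) *If a periodic multiplier satisfies (S) and $d+\rho\le4$, then $\bar x$ is locally efficient.*

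**Proof.** (a) There is no $y$ with $Ty<0$, since it would be a periodic direction decreasing all objectives. Gordan's theorem and Lemma 5.1(a) give a periodic multiplier.

Write $p=(t,z)\in F\times F^\perp$. Give weight $2$ to each derivative in $t$ and weight $1$ to each derivative in $z$. Put
$$N(p)=|t|^{1/2}+|z|,\qquad\Delta_R(t,z)=(R^2t,Rz),\qquad d_*=d+\rho.$$
The dilation $\Delta_R$ has determinant $R^{d_*}$. Suppose that $d_*>4$. We construct a direction that improves every objective.

By Lemma 5.1, there are admissible germs $a_0,\dots,a_\rho$ such that $\nabla^2a_0(0)$ is positive definite and $\nabla a_1(0),\dots,\nabla a_\rho(0)$ form a basis of $F$. Since every $\nabla a_s(0)$ lies in $F$, the germ $a_s$ has no terms of weight below $2$. Its part of weight $2$ is
$$a_s^0(\zeta)=\nabla a_s(0)\cdot\zeta_t+\tfrac12\nabla^2a_s(0)(\zeta_z,\zeta_z).$$
The polynomials $a_s^0(\mathrm i\vartheta)$ have no common real zero except $\vartheta=0$. Indeed, their imaginary parts force $\vartheta_t=0$, and the real part of $a_0^0(\mathrm i\vartheta)$ forces $\vartheta_z=0$.

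Let $H(p)=e^{-|p|^2}$, and define real functions $H_s$ by their Fourier transforms:
$$\widehat H_s(\vartheta)=\frac{\overline{a_s^0(\mathrm i\vartheta)}}{\sum_r|a_r^0(\mathrm i\vartheta)|^2}\,\widehat H(\vartheta).$$
Then $\sum_sa_s^0(\partial)H_s=H$. The fraction is smooth away from $0$ and homogeneous of degree $-2$ under $\Delta_R$.

Every derivative of $H_s$ of weight $k$ is $O((1+N)^{2-d_*-k})$. To see this, use a smooth dyadic partition of unity in $\vartheta$, adapted to $\Delta_R$. The part away from $0$ gives a Schwartz function. By scaling and integration by parts, the part where $N(\vartheta)\asymp2^{-j}$, $j\ge0$, contributes
$$O\big(2^{-j(d_*+k-2)}(1+2^{-j}N(p))^{-b}\big)$$
for every $b$. Summing over $j$ gives the bound.

For large $R$, put
$$\eta_s(p)=\sum_{S\in\{R,2R,4R,\dots\}}S^{-2}H_s(\Delta_S^{-1}p).$$
Then
$$\sum_sa_s^0(\partial)\eta_s=\sum_SS^{-4}H(\Delta_S^{-1}p)\ge c(R+N)^{-4}.\tag{12}$$
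Because $d_*>4$, each derivative of $\eta_s$ of weight $k$ is bounded by
$$C\sum_SS^{d_*-4}(S+N)^{2-d_*-k}\le C(R+N)^{-2-k}.\tag{13}$$
These constants do not depend on $R$.

Let $Y_s$ be the Taylor polynomial of degree $2$ of an analytic solution of $T(\zeta)Y(\zeta)=a_s(\zeta)\mathbf1$. Define
$$y_p=-\sum_sY_s(\partial)\eta_s(p),\qquad p\in\mathbb Z^d.$$
Expand $\sum_qT_qy_{p+q}$ about $p$. The result is $-\sum_sa_s^0(\partial)\eta_s(p)\mathbf1$, plus terms bounded by derivatives of weight at least $3$ within bounded distance of $p$. By (12) and (13),
$$\nabla f_p\,y\leqq\big(-c(R+N(p))^{-4}+C(R+N(p))^{-5}\big)\mathbf1,\qquad|y_p|\le C(R+N(p))^{-2}.$$
Fix $R$ large. By (1), $f(\bar x+\varepsilon y)<0$ for all small $\varepsilon>0$. Since $y$ is bounded, this contradicts local weak efficiency.

(b) We keep the notation $p=(t,z)$, $\Delta_R$ and $d_*$. Let $x=\bar x+\xi\in A_{\delta_0}$ satisfy $w=-f(x)\geqq0$. We show that $\xi=0$. For large $R$, put
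$$\eta(p)=\exp\big(-(1+|\Delta_R^{-1}p|^2)^{1/2}\big).$$
Then
$$|\nabla\eta|\le\frac{C\eta}R,\qquad|\nabla_t\eta|+|\nabla^2\eta|\le\frac{C\eta}{R^2},\qquad\sum_p\eta(p)\le CR^{d_*}\le CR^4.\tag{14}$$

A periodic multiplier satisfies (5). Apply Lemma 4.1 with $\psi_i^2=\eta(p)$ for $i$ in the cell $p$. By (14), $\Theta\le CX/R^2$. So, for large $R$,
$$\frac12\sum_p\eta(p)\lambda w_p+\frac X{8M}\le-\sum_p\eta(p)\lambda\nabla f_p\,\xi.\tag{15}$$

Define the corrected weights
$$\nu_p=\eta(p)\lambda-\sum_{s=1}^d\partial_s\eta(p)\,\partial_s\Lambda(0).$$
Then $|\nu_p-\eta(p)\lambda|\le C\eta(p)/R$. Also $|\nabla f_i\xi|\le w_i+C[\xi]_i^2$, by (1). Replacing $\eta(p)\lambda$ by $\nu_p$ on the right of (15) therefore causes an error of at most $C/R$ times the left side. For large $R$, it follows that
$$X\le C\Big|\sum_p\nu_p\nabla f_p\,\xi\Big|=C\Big|\sum_p\Big(\sum_q\nu_{p-q}T_q\Big)\xi_p\Big|.$$

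By Taylor's formula and $\lambda T=0$, the row vector $\sum_q\nu_{p-q}T_q$ equals minus the linear part of $\Lambda(\zeta)T(\zeta)$ at $\zeta=\nabla\eta(p)$, up to $O(\eta(p)/R^2)$. By Lemma 5.1(b), that linear part involves only $\nabla_t\eta(p)$. Hence (14) gives
$$\sum_p\eta(p)|\xi_p|^2\le\frac C{R^2}\sum_p\eta(p)|\xi_p|.\tag{16}$$

The Cauchy–Schwarz inequality and (14) now bound the left side of (16) independently of $R$. Since $\eta\to e^{-1}$ pointwise as $R\to\infty$, we get $\xi\in\ell^2$.

The functions $\eta/R^2$ are bounded in $\ell^2$ and tend to zero pointwise, so they tend to zero weakly. The right side of (16) therefore tends to zero, and $\xi=0$. ■

**EXAMPLE 5.1** Let $0\le\rho\le d$ and $l=1$. On the lattice $\mathbb Z^d$, take $x_p=(x_p^0,\dots,x_p^\rho)$ and
$$f_p(x)=\sum_{|q|=1}(x_p^0-x_{p+q}^0)+\sum_{s=1}^\rho(x_{p+e_s}^s-x_p^s)+|x_p|^2.$$
At $\bar x=0$, the coordinate directions of $x^0$ give (LCCQ). The multiplier $\lambda=1$ satisfies (S), and the flux rank is $\rho$. Hence $0$ is locally efficient exactly in the following cases:

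- $d\le2$;
- $d=3$ and $\rho\le1$;
- $d=4$ and $\rho=0$.

The borderline cases $(d,\rho)=(2,2)$, $(3,1)$ and $(4,0)$ are the analogues, respectively, of Pólya's recurrence theorem in the plane, the critical exponent of Fujita (1966), and the Liouville theorem for $-\Delta u\ge u^2$ in $\mathbb R^4$.

In dimensions three and four, the multiplier walk is transient, although the point can be locally efficient. Thus (TCQ) cannot be replaced by (LCCQ) in Theorem 3.3.
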